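\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}

\title{A Direct Proof of Complete Log-Concavity\\
for Multinomial Likelihood Functions Under Interval Censoring\\
of Frequencies and Their Partial Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs that interval constraints on multinomial
frequencies and their partial sums define an M-convex sample space with a
completely log-concave likelihood function. For the latter we replace the
constraints by convex penalties, which makes every quadratic derivative of the
likelihood an explicit square minus a sum of squares.
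\end{abstract}

\section{Introduction}

When a likelihood function is log-concave, its level sets are convex and
maximizing it is a convex problem. \citet{LLM} proved that the multinomial
likelihood has the stronger property of complete log-concavity when all that is
observed is (a) an interval for each frequency, or (b) an interval for each
partial sum of the frequencies. They showed by a case analysis that the two
constrained sample spaces are M-convex, and then appealed to the theory of
Lorentzian polynomials of \citet{BH}. In this note we prove both conclusions from
the definitions, allowing constraints of types (a) and (b) at the same time.
M-convexity takes one paragraph. Complete log-concavity turns out not to need
M-convexity at all: if violations of the constraints are penalized instead of
forbidden, it follows from one telescoping identity and a little linear algebra.
No cited result is used in either proof.

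\section{Preliminaries and notation}

Fix integers $m,n\ge 2$, and let $\Omega_{m,d}$ denote the set of vectors of $m$
non-negative integers with sum $d$. Write $e_1,\dots,e_m$ for the unit vectors of
$\mathbb R^m$, and put $S_k(x)=x_1+\dots+x_k$, with $S_0(x)=0$. Given non-empty
intervals of integers $I_1,\dots,I_m$ and $J_1,\dots,J_{m-1}$, we call
\[
C=\{x\in\Omega_{m,n}:\ x_j\in I_j \text{ for } 1\le j\le m,\ \
S_k(x)\in J_k \text{ for } 1\le k<m\}
\]
a \emph{mixed rectangle}. Taking every $J_k=\{0,\dots,n\}$ gives the rectangles
$R$ of \citet{LLM}, and taking every $I_j=\{0,\dots,n\}$ gives their partial sum
rectangles $W$. If $X$ is multinomial with index $n$ and cell probabilities $p$,
the event $[X\in C]$ has likelihood
\[
L(p\mid C)=n!\sum_{x\in C}\frac{p^x}{x!},
\qquad\text{where } p^x=\prod_j p_j^{x_j} \text{ and } x!=\prod_j x_j!\,.
\]
We regard it as a homogeneous polynomial in $p\in\mathbb R^m$.

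The set $C$ is \emph{M-convex} if, whenever $\alpha,\beta\in C$ and
$\alpha_i>\beta_i$, some $j$ satisfies $\alpha_j<\beta_j$ and
$\alpha-e_i+e_j\in C$.

A polynomial $f$ is \emph{log-concave} if it is non-negative on the positive
orthant and $f(\lambda p+(1-\lambda)q)\ge f(p)^\lambda f(q)^{1-\lambda}$ there for
$0<\lambda<1$. By continuity the same then holds on the closed orthant. Write
$\partial_j=\partial/\partial p_j$, $\partial^\gamma=\prod_j\partial_j^{\gamma_j}$
and $D_a=\sum_j a_j\partial_j$. We say $f$ is \emph{completely log-concave} if
$D_{a_1}\cdots D_{a_k}f$ is log-concave for all $k\ge0$ and all non-negative
vectors $a_1,\dots,a_k$ \citep{AOV}. The special case of unit vectors is
\emph{strong} log-concavity \citep{Gurvits}. These conditions are weak
inequalities, so they pass to coefficientwise limits of polynomials of a given
degree.

Call a symmetric $m\times m$ matrix $H$ \emph{Lorentzian} if its entries are
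positive and the form $v^{\top}Hv$ is negative definite on some hyperplane through
the origin. A homogeneous polynomial $f$ of degree $d\ge2$ is \emph{strictly
Lorentzian} if the Hessian of $\partial^\gamma f$ is Lorentzian for every
$\gamma\in\Omega_{m,d-2}$. Such an $f$ has positive coefficients. A
\emph{Lorentzian} polynomial is a limit of strictly Lorentzian ones. This agrees
with Definition~2.1 of \citet{BH}, because for a matrix with positive entries the
hyperplane condition says that the signature is $(+,-,\dots,-)$.

The closest earlier work is of three kinds.

(a) M-convexity of $R$ and $W$ is also available from combinatorics. Partial sum
rectangles are the sets of bases of lattice path polymatroids \citep{Schweig}.
More generally, the singletons and initial segments of $\{1,\dots,m\}$ form a
laminar family, and convex functions of the sums over such a family are a standard
source of M-convexity \citep[Section~6.3]{Murota}.

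(b) \citet[Theorems~3.10 and~2.30]{BH} prove that \emph{for any
$B\subseteq\Omega_{m,n}$, the polynomial $\sum_{x\in B}p^x/x!$ is Lorentzian, or
equivalently completely log-concave, if and only if $B$ is M-convex}. This is the
step that \citet{LLM} quote. Its proof draws on stable polynomials, operations on
M-convex sets, and a homotopy in the space of polynomials.

(c) \citet[Theorem~3.2]{ALOV} prove by elementary means that \emph{a homogeneous
$f$ of degree $d\ge2$ with non-negative coefficients is completely log-concave if
its quadratic derivatives $\partial^\gamma f$ are log-concave and every
$\partial^\gamma f$ of order at most $d-2$ is indecomposable}, that is, not a sum
of two non-zero polynomials in disjoint sets of variables.

The shortest complete route to log-concavity that we know in the literature
combines (a) and (c). One proves the exchange property, passes it to the supports
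of all derivatives, deduces from it both indecomposability and the structure of
the quadratic derivatives, and proves the criterion in (c). In
Theorem~\ref{thm:clc} below, the identity (\ref{eq:squares}) replaces all of the
combinatorial steps, and only the linear algebra at the core of (c) remains.
Theorem~\ref{thm:mconvex}, which is independent of it, contains Theorems~3.1
and~3.2 of \citet{LLM}.

\section{Proofs of M-convexity and complete log-concavity}

\begin{theorem}\label{thm:mconvex}
Every mixed rectangle $C$ is M-convex.
\end{theorem}

\begin{proof}
Let $\alpha,\beta\in C$ with $\alpha_i>\beta_i$, and put
$g_k=S_k(\alpha)-S_k(\beta)$, so that $g_0=g_m=0$ and $g_{i-1}<g_i$. If $g_i>0$,
take the least $j>i$ with $g_j\le0$. Otherwise $g_{i-1}<0$, and we take the
greatest $j<i$ with $g_{j-1}\ge0$. Either way $g_j<g_{j-1}$, that is,
$\alpha_j<\beta_j$. Now pass from $\alpha$ to $\alpha'=\alpha-e_i+e_j$. In the
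first case $S_k$ falls by one for $i\le k<j$, where $g_k>0$. In the second it
rises by one for $j\le k<i$, where $g_k<0$. No other partial sum changes. Thus
each coordinate and each partial sum of $\alpha'$ lies between its values at
$\alpha$ and at $\beta$, and so $\alpha'\in C$.
\end{proof}

\begin{theorem}\label{thm:clc}
For every mixed rectangle $C$, the likelihood $L(p\mid C)$ is Lorentzian and
completely log-concave. In particular, it is strongly log-concave.
\end{theorem}

\noindent\emph{Proof.}
For $t>0$ define the penalties
\[
\varphi_j(s)=t\dist(s,I_j)+s^2/t,\qquad \psi_k(s)=t\dist(s,J_k).
\]
Each $\varphi_j$ is strictly convex and each $\psi_k$ is convex. Give every
$x\in\mathbb Z^m$ a positive weight $w(x)$, and form a polynomial $f_t$, by
\[
w(x)=\exp\Bigl\{-\sum_{j=1}^{m}\varphi_j(x_j)
-\sum_{k=1}^{m-1}\psi_k\bigl(S_k(x)\bigr)\Bigr\},
\qquad
f_t(p)=\sum_{x\in\Omega_{m,n}}w(x)\,\frac{p^x}{x!}.
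\]
As $t\to\infty$, the weight tends to $1$ on $C$ and to $0$ on the rest of
$\Omega_{m,n}$, so $n!\,f_t\to L(\,\cdot\mid C)$ coefficientwise. The theorem
therefore follows from two lemmas.

\begin{lemma}\label{lem:squares}
The polynomial $f_t$ is strictly Lorentzian.
\end{lemma}

\begin{proof}
For $\gamma\in\Omega_{m,n-2}$, the Hessian $H$ of $\partial^\gamma f_t$ has the
positive entries $H_{ij}=w(\gamma+e_i+e_j)$. Write
$\Delta^2h(s)=h(s+2)-2h(s+1)+h(s)$. For $\epsilon,\epsilon'\in\{0,1\}$,
\[
h(s+\epsilon+\epsilon')=h(s+\epsilon)+h(s+\epsilon')-h(s)
+\epsilon\epsilon'\,\Delta^2h(s).
\]
Apply this to each penalty. The vectors $e_i$ and $e_j$ both contribute to $S_k$
exactly when $k\ge\max(i,j)$, and to the same coordinate exactly when $i=j$. With
\[
b_i=\frac{w(\gamma+e_i)}{\sqrt{w(\gamma)}},\qquad
r_i=\exp\Bigl\{-\sum_{k=i}^{m-1}\Delta^2\psi_k\bigl(S_k(\gamma)\bigr)\Bigr\},
\qquad
\theta_i=\exp\{-\Delta^2\varphi_i(\gamma_i)\},
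\]
we obtain $H_{ij}=b_ib_j\,r_{\max(i,j)}$ for $i\ne j$, and
$H_{ii}=b_i^2\,r_i\theta_i$. By convexity, $0<r_1\le\dots\le r_m=1$ and
$\theta_i<1$. Substituting $r_i=1-\sum_{k=i}^{m-1}(r_{k+1}-r_k)$ and
$y_i=b_iv_i$ gives
\begin{equation}\label{eq:squares}
v^{\top}Hv=S_m(y)^2-\sum_{k=1}^{m-1}(r_{k+1}-r_k)\,S_k(y)^2
-\sum_{i=1}^{m}r_i(1-\theta_i)\,y_i^2 .
\end{equation}
This is negative definite on the hyperplane $S_m(y)=0$.
\end{proof}

\begin{lemma}\label{lem:linear}
A strictly Lorentzian polynomial $f$ of degree $d\ge2$ is completely log-concave.
\end{lemma}

\begin{proof}
Throughout, $a$ and $b$ denote non-zero, non-negative vectors. We draw three
consequences from the definition.

\medskip
\noindent\textbf{(C1)} \emph{A Lorentzian matrix $H$ is negative definite on the
hyperplane $\{v:a^{\top}Hv=0\}$.}

\smallskip
Since $a^{\top}Ha>0$, this set is a hyperplane that does not contain $a$. If it
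contained some $v\ne0$ with $v^{\top}Hv\ge0$, the form would be non-negative on
the plane spanned by $a$ and $v$. That plane meets every hyperplane in a non-zero
vector, so $H$ would not be Lorentzian.

\medskip
\noindent\textbf{(C2)} \emph{If $d\ge3$, then $D_af$ is strictly Lorentzian.}

\smallskip
Fix $\gamma\in\Omega_{m,d-3}$ and let $H_a$ be the Hessian of
$D_a\partial^\gamma f$, which is linear in $a$. Suppose $H_a$ and $H_b$ are
Lorentzian. For every $v$,
\[
b^{\top}H_av=D_aD_bD_v\,\partial^\gamma f=a^{\top}H_bv .
\]
By (C1), then, $H_a$ and $H_b$ are negative definite on the same hyperplane, so
their sum $H_{a+b}$ is Lorentzian. Each $H_{e_i}$ is Lorentzian by hypothesis, and
every $a$ is a sum of positive multiples of unit vectors. Hence every $H_a$ is
Lorentzian.

\medskip
\noindent\textbf{(C3)} \emph{The polynomial $f$ is log-concave.}

\smallskip
Fix a positive vector $p$, and let $H$ be the Hessian of $f$ at $p$. By
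homogeneity, $(d-2)!\,H$ is the Hessian of the quadratic $D_p^{d-2}f$, so $H$ is
Lorentzian by (C2). Euler's identity gives $Hp=(d-1)\nabla f(p)$ and
$p^{\top}Hp=d(d-1)f(p)>0$. Write any $v\in\mathbb R^m$ as $cp+z$ with
$p^{\top}Hz=0$. Then $D_vf(p)=c\,d\,f(p)$, while (C1) gives
$v^{\top}Hv\le c^2d(d-1)f(p)$. Therefore
\[
(D_v^2\log f)(p)=\frac{v^{\top}Hv}{f(p)}-\Bigl(\frac{D_vf(p)}{f(p)}\Bigr)^2
\le c^2d(d-1)-c^2d^2\le0 .
\]

\medskip
By (C2), any derivative $D_{a_1}\cdots D_{a_k}f$ in non-negative directions is
strictly Lorentzian, or a linear form with non-negative coefficients, or a
non-negative constant. It is log-concave by (C3) in the first case, and trivially
in the others. Lemma~\ref{lem:linear} is proved, and with it
Theorem~\ref{thm:clc}.
\end{proof}

\begin{remark}
The penalties serve to keep every coefficient positive. When zero coefficients
are allowed, the linear form $b^{\top}H_av$ in (C2) can vanish identically, and it
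then determines no hyperplane. The obstruction is real: $p_1^3+p_2^3$ is not
log-concave, although both of its quadratic partial derivatives are. M-convexity
in (b) and indecomposability in (c) are there to exclude such examples. Because
$f_t$ has full support, we need neither.
\end{remark}

\begin{remark}
Lemma~\ref{lem:squares} uses nothing about the penalties except that the
$\varphi_j$ are strictly convex and the $\psi_k$ convex. The proof therefore also
covers random censoring. Suppose an event has conditional probability
$\prod_j\pi_j(x_j)\prod_k\rho_k(S_k(x))$ given $X=x$, where the $\pi_j$ and
$\rho_k$ are positive log-concave sequences. Taking
$\varphi_j(s)=-\log\pi_j(s)+s^2/t$ and $\psi_k=-\log\rho_k$, and letting
$t\to\infty$, shows that its likelihood is completely log-concave.
\end{remark}

\section{Acknowledgment}

The theorems for $R$ and $W$ are those of \citet{LLM}, and several ideas in the
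proofs are borrowed. Choosing an exchange that moves every constrained sum toward
its value at $\beta$ is the usual idea for laminar families, and
Theorem~\ref{thm:mconvex} is a compact form of it. Lemma~\ref{lem:linear} is known
and is proved here for completeness: (C1) and (C3) are standard
(\citealp[Lemma~2.5]{BH}; \citealp[Lemma~2.1]{ALOV}), and the common hyperplane in
(C2) comes from \citet[Lemma~3.3]{ALOV}. Exponential weights built from M-convex
functions appear in \citet[Section~3.3]{BH}, and apart from strictness the
conclusion of Lemma~\ref{lem:squares} follows from their Corollary~3.16 together
with \citet[Section~6.3]{Murota}. An analogue of (\ref{eq:squares}) for zero--one
matrices occurs in the proof of \citet[Lemma~4.2]{ALOV}. What this note adds is
the observation that the penalized likelihood can be checked directly by
(\ref{eq:squares}), which removes the combinatorics from the proof of
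log-concavity.

\end{document}
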